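# Approximate Bayesian Computation: Exact Regression Adjustment without Homoscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression adjustment corrects the output of Approximate Bayesian Computation for the discrepancy between simulated and observed summary statistics. At tolerance $b$, quadratic adjustment leaves a bias of order $b^2$. This term is known to vanish in homoscedastic models, but most models cannot be made homoscedastic. We show that the bias can be removed all the same. Consider a smooth positive model on a bounded parameter interval, with any number $d$ of summaries, whose posterior increases stochastically in one direction. For every small tolerance, there are increasing transformations of the parameter and of each summary under which the adjusted posterior equals the partial posterior exactly. The transformation of the parameter is found by solving a travelling-wave equation. The monotonicity condition is necessary in a uniform sense, and the corresponding statements for rejection and linear adjustment are false. The transformations can also be selected from the simulations, by asking that the output be insensitive to the tolerance. The resulting estimator of the posterior distribution function has error of order $n^{-k/(2k+d)}$ for any prescribed even $k\ge4$.

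## 1. Introduction

Approximate Bayesian Computation (ABC) aims at the partial posterior distribution
$$
g(\theta|s_{obs})=\frac{p(s_{obs}|\theta)\,\pi(\theta)}{p(s_{obs})}
$$
of a parameter $\theta$ given $d$ observed summary statistics. It uses $n$ independent simulated pairs $(\theta_i,s_i)$ and retains those for which $s_i$ lies within a tolerance $b$ of $s_{obs}$. Beaumont, Zhang and Balding (2002) regress the retained parameters on the summaries and subtract the fitted trend. Hyndman, Bashtannyk and Grunwald (1996) and Hansen (2004) studied similar estimators of a conditional density.

Blum (2010) introduced quadratic adjustment. He showed that the tolerance contributes a bias $C_{2,j}b^2$ to the estimator with adjustment of degree $j=0,1,2$. The three constants cannot be ranked in general, but $C_{2,2}$ vanishes in a *homoscedastic* model, where the law of the regression residual does not depend on the summaries. He therefore recommended parameterizations that bring the model close to homoscedasticity. This suggests a question. **When no parameterization is homoscedastic, how much bias remains under the best one?**

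To our knowledge, the question has not been studied, and the review of Blum (2018) still ranks the estimators only under homoscedasticity. For rejection, the $b^2$ bias and the resulting error of order $n^{-2/(d+4)}$ were analysed by Barber, Voss and Webster (2015). Blum and François (2010) and Rodrigues, Prangle and Sisson (2018) deal with heteroscedasticity by using a richer adjustment. Li and Fearnhead (2018) show that linear adjustment is asymptotically correct as the observed data set grows and the posterior becomes Gaussian. Here the observed data are fixed and the adjustment is left unchanged. The closest idea comes from density estimation, where Ruppert and Cline (1994) and Hössjer and Ruppert (1995) reduce bias by transforming a sample towards uniformity. That device has no direct counterpart here, because one transformation of $\theta$ cannot bring all the conditional laws into a location family.

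We find that, under a monotonicity condition, no bias remains at all. Section 2 defines the adjusted posterior on transformed scales. Section 3 states the main theorem and compares the three estimators when each is given its best parameterization. Section 4 selects the transformations from the simulations, and Section 5 works out three examples. Hypotheses and proofs are in the Appendix.

## 2. Regression adjustment on transformed scales

### 2.1 Transformations

As in Blum (2010), $\theta$ is one coordinate of the parameter and the bandwidth matrix is diagonal. After centring and rescaling, we take $\theta\in[0,1]$, $s_{obs}=0$ and bandwidth matrix $bI_d$. We write $G(\theta|s)$ for the distribution function of $g(\theta|s)$. The target is $G_0=G(\cdot|0)$.

A *scale* is an increasing, square integrable $C^3$ diffeomorphism $\phi:(0,1)\to\mathbb R$ with $\phi'\to\infty$ at both ends. The usual choice is the logit. For $k\ge4$ and $R\ge1$, let $\Phi_{k,R}$ be the set of scales $\psi\circ\mathrm{logit}$ such that $\psi\in C^k$ and
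$$
\psi(0)=0,\qquad \psi'\ge 1/R,\qquad |\psi^{(j)}|\le R\quad(1\le j\le k).
$$

A *summary transformation* $t=T(s)$ applies a smooth increasing map $T_j$ to each summary. We require $T_j(0)=0$ and $T_j'(0)=1$, so that $T$ cannot imitate a change of tolerance. The *curvature* of $T$ is the vector $\gamma$ with $\gamma_j=-T_j''(0)$. For a positive summary whose observed value before centring is $o_j$, the Box and Cox (1964) transformation with exponent $\lambda_j$ has
$$
\gamma_j=(1-\lambda_j)/o_j. \tag{1}
$$
Power transformations thus produce every curvature. We denote by $\mathcal T_R$ the set of transformations whose inverse is given, for $|t_j|\le 1/(4R)$, by
$$
s_j=t_j+\tfrac12\gamma_jt_j^2+\omega_jt_j^4,\qquad |\gamma_j|,|\omega_j|\le R. \tag{2}
$$

### 2.2 The adjusted posterior

Give the $i$th simulation the weight $K(T(s_i)/b)$, and fit a quadratic polynomial $\hat Q$ in $T(s_i)$ to the values $\phi(\theta_i)$ by weighted least squares. The adjusted parameters are
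$$
\theta_i^{**}=\phi^{-1}\big(\phi(\theta_i)-\hat Q(T(s_i))+\hat Q(0)\big).
$$
Their weighted empirical distribution function is denoted by $\hat G_b$.

Let $E_b$ denote expectation when $(\theta,S)$ has density proportional to $g(\theta|s)p(s)K(T(s)/b)$. Let $Q$ be the quadratic polynomial minimizing $E_b\{\phi(\theta)-Q(T(S))\}^2$, and put $q=Q(T(S))-Q(0)$. The *adjusted posterior* $G_b$ is the distribution function of $\phi^{-1}(\phi(\theta)-q)$ under this law. It is the limit of $\hat G_b$ as $n\to\infty$ with $b$ fixed.

Put $\mu_2=\int v_1^2K(v)\,dv$. For a $C^4$ function $\varphi$ of the summaries, Taylor's formula gives
$$
E_b\varphi(S)=\varphi(0)+\tfrac12\mu_2b^2L\varphi+O(b^4), \tag{3}
$$
where
$$
L\varphi=\Delta\varphi(0)+\kappa\cdot\nabla\varphi(0),\qquad \kappa=2\nabla\log p(0)+3\gamma .
$$
Indeed, in the variable $t$ the operator is $\Delta+2\nabla\log p_T\cdot\nabla$, where $p_T$ is the density of the transformed summaries. The chain rule contributes $\gamma$ to $\kappa$, and the Jacobian in $p_T$ contributes $2\gamma$.

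Let $m(s)=E[\phi(\theta)|s]$, and let $h(\epsilon|s)$ be the conditional density of the residual $\phi(\theta)-m(s)$. In this notation, the constants in Theorem 1 of Blum (2010) are
$$
C_{2,0}=\tfrac12\mu_2Lg,\qquad C_{2,2}=\tfrac12\mu_2Lh,\qquad
C_{2,1}=C_{2,2}-\tfrac12\mu_2\,h_\epsilon\,\{\Delta m(0)+\gamma\cdot\nabla m(0)\}. \tag{4}
$$
Each is a function of the point at which the posterior is evaluated.

## 3. Removing the bias of the adjusted posterior

### 3.1 Main theorem

Besides regularity conditions, we assume that the posterior increases stochastically when the summaries move in some direction $e$. This is condition (A3) of the Appendix. It holds in particular when the likelihood ratio is monotone in that direction.

**Theorem 1.** *Assume (A1)–(A3), and let $k\ge4$ be an integer. There are $\gamma\in\mathbb R^d$, $R\ge 1$ and $b_0>0$ with the following properties.*

*(i) For every $b\in(0,b_0]$, there are a scale $\phi\in\Phi_{k,R}$ and a transformation $T\in\mathcal T_R$ of curvature $\gamma$ such that*
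$$
G_b(\theta)=G(\theta|s_{obs})\qquad\text{for all }\theta .
$$

*(ii) There is a scale $\phi\in\Phi_{k,R}$, independent of $b$, such that $C_{2,2}\equiv0$ and $\|G_b-G_0\|_\infty=O(b^4)$ for every fixed summary transformation of curvature $\gamma$.*

By (1), when the summaries are positive, part (ii) needs only power transformations of them.

**Remark 1. Travelling fronts.** Let $F(u|s)=G(G_0^{-1}(u)|s)$, and define on $[0,1]$
$$
a(u)=-\nabla_sF(u|0),\qquad r(u)=LF(u|\cdot)=\Delta_sF(u|0)-\kappa\cdot a(u).
$$
By (3), $\frac12\mu_2b^2r$ is the leading bias of the distribution function produced by rejection. Let $U=G_0\circ\phi^{-1}$ be the posterior distribution function on the scale $\phi$. Lemma 1 shows that $C_{2,2}\equiv0$ if and only if, for some $c\in\mathbb R$,
$$
\|\beta\|^2U''+\{c-2\beta\cdot a'(U)\}U'+r(U)=0,\qquad \beta=\int_{\mathbb R}a(U(y))\,dy. \tag{5}
$$
This is the equation of a front joining $0$ to $1$ in a reaction–diffusion–convection model (Gilding and Kersner 2004). The reaction term is the bias of rejection, the diffusivity is the squared regression slope, and the speed is $c=Lm$. With $w=U'\circ U^{-1}$, which is positive on $(0,1)$ and vanishes at both ends, it reads
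$$
\|\beta\|^2ww'+(c-2\beta\cdot a')w+r=0,\qquad \beta=\int_0^1 \frac{a}{w}\,du. \tag{6}
$$

At positive tolerance, the differential equation is replaced by an integral equation of the kind studied by Weinberger (1982). An additional difficulty is that its coefficients depend on its solution through least squares. We construct a front of large speed, in the spirit of the expansion of Canosa (1973) for Fisher's equation.

**Remark 2. The role of heteroscedasticity.** Homoscedasticity to first order, $\nabla_sh(\cdot|0)\equiv0$, is the identity $a=\beta w$. It is impossible unless the $d$ components of $a$ are proportional. When it is possible and $a\not\equiv0$, it determines $\phi$ up to an affine map. By (4), the transformation $T$ then has no effect on $C_{2,2}$, and nothing is left with which to cancel $\Delta_sh$. Theorem 1 instead takes $\kappa$ to be a large multiple of $e$. It keeps a small amount of heteroscedasticity in that direction, shaped so that $\kappa\cdot\nabla_sh=-\Delta_sh$.

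**Remark 3. Dimension.** With the transformations of part (i), $\hat G_b$ is consistent at a fixed tolerance, and hence at a fixed acceptance rate, whatever $d$. This does not contradict nonparametric lower bounds, because the transformations depend on the model and on $s_{obs}$. Section 4 bounds the cost of learning them.

### 3.2 Comparison of the estimators under their best parameterizations

Rejection is unaffected by $\phi$. Its leading bias can be cancelled only if $r\equiv0$ for some $\kappa$, that is, only if $\Delta_sF(\cdot|0)$ is a linear combination of $a_1,\dots,a_d$. This fails in Example 1. For linear adjustment, Lemma 1 gives equation (5) again, but with the speed prescribed. In Example 2 this equation has no solution for any $T$. Both examples satisfy (A2) and (A3). Quadratic adjustment is therefore the only one of the three estimators whose leading bias can be removed in every such model.

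Condition (A3) involves only $g(\cdot|0)$ and $\nabla_sg(\cdot|0)$. The next result shows that it is the exact requirement on these two functions.

**Theorem 2.** *Fix a model satisfying (A2), and let $\mathcal M$ be the set of models satisfying (A2) that have the same $g(\cdot|0)$ and $\nabla_sg(\cdot|0)$. Then (A3) holds if and only if there is an $R$ such that every model in $\mathcal M$ admits a summary transformation and a scale with*
$$
C_{2,2}\equiv0\qquad\text{and}\qquad R^{-1}\le\theta(1-\theta)\phi'(\theta)\le R .
$$

Example 3 shows that, without (A3), cancellation can be impossible even when no bound is placed on $\phi'$.

## 4. Choosing the transformations

### 4.1 The sum of squared residuals

Blum (2010) fixes $\phi$. For each summary, he chooses among the identity, the square root and the logarithm by minimizing the weighted sum of squared residuals. Per unit weight, this criterion converges as $n\to\infty$ to the variance of the adjusted values on the scale $\phi$. Put $v_\phi(s)=\mathrm{Var}[\phi(\theta)|s]$. The lack of fit of a linear or quadratic regression contributes $O(b^4)$, so by (3) the limit is
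$$
v_\phi(0)+\tfrac12\mu_2b^2\big[\Delta v_\phi(0)+\{2\nabla\log p(0)+3\gamma\}\cdot\nabla v_\phi(0)\big]+O(b^4).
$$
The bracket is affine in the exponents of (1). Suppose that no partial derivative of $v_\phi$ vanishes at $0$. With our normalization of $T$ and for small $b$, the limiting criterion selects the logarithm when $\partial_jv_\phi(0)<0$ and the identity otherwise. It favours the narrowest posterior, even when that posterior is already too narrow.

### 4.2 Stability with respect to the tolerance

We propose to choose the transformations for which the output is least sensitive to $b$. Let $k=2l\ge4$. Let $c_1,\dots,c_l$ be the Richardson extrapolation weights, defined by $\sum_jc_j=1$ and $\sum_jc_jj^{2i}=0$ for $1\le i<l$. Set
$$
\mathrm{Stab}(T,\phi)=\Big\|\hat G_b-\sum_{j=1}^lc_j\hat G_{jb}\Big\|_\infty .
$$
For $k=4$, this is one third of the Kolmogorov distance between the outputs at tolerances $b$ and $2b$.

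**Theorem 3.** *Assume (A1)–(A3). Let $k\ge4$ be even, let $R$ be at least the constant of Theorem 1, and take $b=n^{-1/(2k+d)}$. Suppose that $(\hat T,\hat\phi)$ minimizes $\mathrm{Stab}$ over $\mathcal T_R\times\Phi_{k,R}$ to within $1/n$. Then the estimator $\hat G_b$ computed with $(\hat T,\hat\phi)$ from the same simulations satisfies*
$$
\|\hat G_b-G_0\|_\infty=O_P\big(n^{-k/(2k+d)}\big).
$$

Signed kernels and local polynomials of high degree attain the same order (Stone 1980). Here it is attained by the ordinary quadratically adjusted sample, with its nonnegative kernel weights. A nonzero $b^2$ bias limits that sample to the order $n^{-2/(d+4)}$.

## 5. Examples

### 5.1 Example 1: A Gaussian summary

Let $s\sim\mathcal N(2\theta-1,1)$, with prior density proportional to $\exp\{(2\theta-1)^2/2\}$ on $[0,1]$. Then $g(\theta|s)\propto e^{s(2\theta-1)}$, the density $p$ is even, and
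$$
a(u)=u(1-u),\qquad r=\tfrac23aa'-\kappa a .
$$
No value of $\kappa$ cancels the bias of rejection. Up to affine maps, the logit is the only scale that is homoscedastic to first order. For this scale $w=a$, $\beta=1$ and $Lm=\kappa$, so the left side of (6) equals $-\frac13aa'$ for every $T$. Thus no scale is homoscedastic. With an untransformed summary, adjustment on the logit scale halves the bias of rejection and reverses its sign.

Now leave the summary untransformed, so that $\kappa=0$, and try $\beta=1$, $c=0$ and $w=a\rho$. With $\rho_\pm=1\pm1/\sqrt3$, the differential equation in (6) becomes
$$
a\rho\rho'=a'(\rho-\rho_-)(\rho_+-\rho).
$$
For each $\Gamma>0$, a solution with values in $(\rho_-,\rho_+)$ is defined by
$$
(\rho-\rho_-)^{\rho_-}(\rho_+-\rho)^{-\rho_+}=\Gamma\,\{u(1-u)\}^{2/\sqrt3}.
$$
As $\Gamma$ goes from $0$ to $\infty$, the integral $\int_0^1du/\rho$ decreases continuously from $1/\rho_->1$ to $1/\rho_+<1$. Exactly one value of $\Gamma$ therefore satisfies the constraint in (6). The scale with $\phi'(\theta)=1/\{\theta(1-\theta)\rho(\theta)\}$ then has $C_{2,2}\equiv0$.

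### 5.2 Example 2: A model in which linear adjustment is always biased

Let $s$ be uniform on $[-\frac12,\frac12]$ and $g(\theta|s)=1+s(2\theta-1)$. Then $a(u)=u(1-u)$, $\kappa=3\gamma$ and $r=-3\gamma a$, so (5) is the front equation of Fisher's model with convection. Every scale has $\beta>0$ and $Lm=3\gamma\beta$.

Suppose that $C_{2,1}\equiv0$. By Lemma 1, equation (6) holds with $c=2\gamma\beta$, and this speed must equal $Lm$. Hence $\gamma=c=0$. The equation now gives $\beta w=2a$, so $\int a/w=\beta/2$, which contradicts the constraint.

The same computation shows that $C_{2,2}\not\equiv0$ whenever $\gamma=0$. The summary transformation therefore cannot be omitted from Theorem 1.

### 5.3 Example 3: A model without monotonicity

Let $d=1$ and $P(u)=\sin^2(\pi u)\cos(\pi u)$. For $s$ near $0$, let
$$
G(u|s)=u-sP'(u)+\tfrac12\pi\Gamma s^2\sin(2\pi u).
$$
Then $a=P'$, and
$$
I(u):=-\int_0^ur=\sin^2(\pi u)\{\kappa\cos(\pi u)-\Gamma\}.
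$$
Suppose that (6) holds, and put $W=|\beta|w$ and $C=2\|a'\|_\infty$. Integrate (6) over $[0,u]$ if $c\ge0$, and over $[u,1]$ if $c<0$. In both cases
$$
0\le \tfrac12W(u)^2\le I(u)+C\|W\|_\infty .
$$
Since $|I|\le\Gamma+|\kappa|$, this gives $\|W\|_\infty\le2C+\sqrt{2(\Gamma+|\kappa|)}$. Taking $u=1/3$ or $u=2/3$ then yields
$$
\tfrac38(\Gamma+|\kappa|)\le C\big\{2C+\sqrt{2(\Gamma+|\kappa|)}\big\}.
$$
For large $\Gamma$, this fails for every $\kappa$. No choice of transformations cancels the leading bias of any of the three estimators.

## 6. Conclusion

For a smooth posterior that increases stochastically in one direction, the bias of quadratic adjustment can be removed entirely by the choice of parameterization. Homoscedasticity imposes many functional identities on a model. Exactness at the observed summaries imposes only one, and the transformation of the parameter supplies the function needed to satisfy it. Stability in the tolerance gives a way of finding suitable transformations from the simulations.

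The results concern one coordinate of the parameter, with a positive density on a bounded interval. The curvature used in the proof may be large and $b_0$ may be small. We have not studied the numerical minimization of the stability criterion or its performance at moderate $n$.

## APPENDIX A. Hypotheses of Theorem 1

**A1)** The kernel $K$ is a bounded probability density, supported in the unit ball, and is a nonincreasing function of $\|v\|$.

**A2)** For some $\delta>0$, the joint density $g(\theta|s)p(s)$ is positive and $C^\infty$ on $[0,1]\times\{\|s\|\le\delta\}$.

**A3)** There are a unit vector $e$ and a constant $c_0>0$ such that $-e\cdot\nabla_sG(\theta|0)\ge c_0\,\theta(1-\theta)$ on $[0,1]$.

Condition (A1) covers the uniform and Epanechnikov kernels. Under (A2), condition (A3) holds if $e\cdot\nabla_s\log p(s|\theta)$ at $s=0$ is nondecreasing and nonconstant in $\theta$. Indeed, $e\cdot a$ is then concave, not identically zero, and zero at both ends. For Gaussian summaries with a fixed covariance matrix, it suffices that one linear combination of their means be monotone and nonconstant in $\theta$.

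## APPENDIX B. Proof of Theorem 1

The first two lemmas describe the bias. The third inverts the linear part of the equation $G_b=G_0$. The theorem then follows by a fixed point argument.

**Lemma 1.** *Assume (A2). For any scale, $\nabla m(0)=\beta:=\int a(U)\,dy$ and $Lm=-\int r(U)\,dy$. Let $\mathcal E(y)$ be the left side of the differential equation in (5) with $c=Lm$. Then*
$$
\mathcal E(y)=L\big[F\big(U(y+m(s)-m(0))\,\big|\,s\big)\big]. \tag{7}
$$
*Equation (5) can hold only with $c=Lm$, and it holds if and only if $C_{2,2}\equiv0$. It holds with $c=(\kappa-\gamma)\cdot\beta$ if and only if $C_{2,1}\equiv0$.*

**Proof.** We have $m(s)-m(0)=\int\{U-F(U|s)\}\,dy$. The derivatives of $F(u|s)$ in $s$ are $O(u(1-u))$, and $U(1-U)$ is integrable because $\phi$ is. Differentiation under the integral gives the first two identities. Equation (7) follows from the chain rule and $F(u|0)=u$.

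The bracket in (7) is the conditional distribution function of the residual at $\epsilon=y-m(0)$. Hence $C_{2,2}=\frac12\mu_2\mathcal E'$. By (4), $C_{2,1}$ is the same expression with $Lm$ replaced by
$$
Lm-\Delta m(0)-\gamma\cdot\beta=(\kappa-\gamma)\cdot\beta .
$$
Whatever $c$, the integral over $[y,y+1]$ of the left side of (5) tends to $0$ as $y\to\infty$, because $U\to1$ and $U'\to0$. If that left side is constant, it is therefore zero. Finally, integrating (5) over $\mathbb R$ gives $c=-\int r(U)\,dy$. ∎

In what follows $\sigma=T^{-1}$ and $V=T(S)/b$. Under $E_b$, the vector $V$ has density $\pi_b(v)\propto K(v)p_T(bv)$. Let $\Pi_b$ be the orthogonal projection onto quadratic polynomials in $L^2(\pi_b)$. Then
$$
Q(b\,\cdot)=\Pi_b\big[m(\sigma(b\,\cdot))\big]. \tag{8}
$$

**Lemma 2.** *Assume (A1) and (A2). The map $b\mapsto G_b(\theta)$ extends to an even $C^k$ function near $0$ with bounded derivatives up to order $k$, and*
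$$
G_b(\theta)=G_0(\theta)+\tfrac12\mu_2b^2\mathcal E(\phi(\theta))+O(b^4).
$$
*For fixed $T$, the bounds are uniform in $\theta$ and $\phi\in\Phi_{k,R}$. They are also uniform in $T\in\mathcal T_R$.*

**Proof.** With $y=\phi(\theta)$,
$$
G_b(\theta)=\int F\big(U(y+Q(bv)-Q(0))\,\big|\,\sigma(bv)\big)\,\pi_b(v)\,dv .
$$
Through (8), this formula also makes sense for $b\le0$. It is unchanged by $(b,v)\mapsto(-b,-v)$. The Gram matrix defining $\Pi_b$ is smooth in $b$ and invertible at $b=0$. The derivatives of $m$ are uniformly bounded because $|\phi|\le R|\mathrm{logit}|$, and $U$ has $k$ uniformly bounded derivatives. This proves the first assertion.

Since $\Pi_b$ preserves quadratic polynomials, $q=m(S)-m(0)+O(b^3)$. Equations (3) and (7) now identify the coefficient of $b^2$, and evenness gives the remainder. ∎

For a function on $\mathbb R$, let $\|\zeta\|_{(j)}$ be the largest of the essential suprema of its weak derivatives of orders $0,\dots,j$.

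**Lemma 3.** *Let $W$ be a random variable with $|W|\le C_0$, with density at most $C_0$, and with mean $\varepsilon>0$. For $b>0$, define*
$$
\mathcal A\zeta(y)=E\int_0^{bW}\zeta(y+v)\,dv .
$$
*If $\|\eta\|_{(k+1)}<\infty$, the equation $\mathcal A\zeta=\eta$ has exactly one bounded continuous solution. It satisfies*
$$
\|\zeta\|_{(k)}\le\frac{C}{b\varepsilon}\big(\|\eta\|_{(k)}+b\|\eta\|_{(k+1)}\big),
$$
*where $C$ depends only on $C_0$.*

**Proof.** Put $\ell(v)=\Pr(W>v)-1\{v<0\}$, so that $\mathcal A\zeta(y)=b\int\ell(v)\zeta(y+bv)\,dv$. If $\chi$ is the characteristic function of $W$, then
$$
\hat\ell(\nu):=\int e^{i\nu v}\ell(v)\,dv=\frac{\chi(\nu)-1}{i\nu},\qquad\hat\ell(0)=\varepsilon,\qquad|\hat\ell'|\le C .
$$
For $\nu\ne0$, the set of $x\in[-C_0,C_0]$ such that $\nu x$ lies within $t\min(|\nu|,1)$ of $2\pi\mathbb Z$ has length at most $Ct$. For a small fixed $t$, it has probability at most $1/2$ under the law of $W$. Hence
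$$
1-\mathrm{Re}\,\chi(\nu)\ge\min(\nu^2,1)/C .
$$
For $|\nu|\le1$, we thus have both $|\hat\ell|\ge|\nu|/C$ and $|\hat\ell|\ge\varepsilon-C|\nu|$. It follows that $|\hat\ell|\ge(\varepsilon+|\nu|)/C$ there. Define
$$
\hat M(\nu)=1+\frac1{(1+i\nu)\hat\ell(\nu)}=\frac1{1+i\nu}-\frac{i\nu}{1+i\nu}\,\frac{\chi(\nu)}{1-\chi(\nu)} .
$$
On $|\nu|\le1$, the first expression gives $|\hat M|\le C(\varepsilon+|\nu|)^{-1}$ and $|\hat M'|\le C(\varepsilon+|\nu|)^{-2}$. On $|\nu|\ge1$, the second shows that $\hat M$ and $\hat M'$ have $L^2$ norms at most $C$, since Plancherel's identity bounds those of $\chi$ and $\chi'$.

Thus $\hat M$ is the Fourier transform of a real function $M$. The Cauchy–Schwarz inequality with weight $1+\varepsilon^2v^2$, as in the Carlson–Beurling inequality, gives
$$
\|M\|_1^2\le\frac1{2\varepsilon}\big(\|\hat M\|_2^2+\varepsilon^2\|\hat M'\|_2^2\big)\le\frac C{\varepsilon^2}.
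$$
Comparing Fourier transforms shows that $(\ell*M-\ell)(v)=e^v1\{v<0\}$. Put $\tilde\eta=\eta+b\eta'$ and
$$
\zeta(y)=\frac1b\Big\{\int M(v)\tilde\eta(y+bv)\,dv-\tilde\eta(y)\Big\}.
$$
Then $\mathcal A\zeta(y)=\int_{-\infty}^0e^v\tilde\eta(y+bv)\,dv=\eta(y)$. The stated bound follows by differentiating the formula for $\zeta$.

If $\zeta$ is bounded and continuous with $\mathcal A\zeta=0$, the same convolution identity gives $\int_{-\infty}^0e^v\zeta(y+bv)\,dv=0$ for all $y$. Hence $\zeta=0$. ∎

**Proof of Theorem 1.** We choose a large number $\tau$, then a large number $\Omega$, and finally a small $b_0$. Constants denoted by $C$ depend only on the model, $K$ and $k$. Any dependence on $\tau$ or $\Omega$ is shown by a subscript.

*Step 1: a reference scale.* Let $A=e\cdot a$. By (A2) and (A3), the function $A(u)/\{u(1-u)\}$ is smooth and positive on $[0,1]$. Let $H:\mathbb R\to(0,1)$ solve $H'=A(H)$ with $H(0)=1/2$, and put
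$$
\Lambda(x,z,s)=\frac{F(H(x+z)|s)-H(x)}{H'(x)},\qquad|z|\le1,\ \|s\|\le\delta .
$$
The point $H(x+z)$ is the image of $u=H(x)$ under the flow of $A$ at time $z$. The numerator is therefore a smooth function of $(u,z,s)$ for $u\in[0,1]$, and it vanishes at $u=0$ and $u=1$. Its quotient by $A(u)$ is also smooth. Since $\partial_x=A\,\partial_u$, all derivatives of $\Lambda$ are bounded. Taylor's formula in $(z,s)$ gives
$$
\Lambda(x,z,s)=z-\alpha(x)\cdot s+\Lambda_2(x,z,s),\qquad\alpha=(a/A)\circ H,\qquad e\cdot\alpha\equiv1. \tag{9}
$$
Here $\Lambda_2$ is a quadratic form in $(z,s)$ whose coefficients are bounded functions of $(x,z,s)$ with bounded derivatives of every order.

*Step 2: the candidates.* Let $\mathcal C=\{\rho:\|\rho-1\|_{(k)}\le1/2\}$. This set is convex, and it is compact for locally uniform convergence. Convergence in $\mathcal C$ entails locally uniform convergence of the derivatives of order less than $k$. For $\rho\in\mathcal C$, define
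$$
\xi(y)=\int_0^y\rho,\qquad U=H\circ\xi,\qquad\phi=U^{-1}\circ G_0 .
$$
Then
$$
\theta(1-\theta)\phi'(\theta)=\frac{\theta(1-\theta)g(\theta|0)}{A(G_0(\theta))}\cdot\frac1{\rho(\phi(\theta))}. \tag{10}
$$
The first factor is smooth and positive on $[0,1]$. Up to an additive constant, which does not affect $G_b$, all these scales therefore lie in one class $\Phi_{k,R}$. The derivatives of $m$ are bounded uniformly in $\rho$, and
$$
e\cdot\beta=\int H'(\xi(y))\,dy\in[\tfrac23,2]. \tag{11}
$$

Choose $\gamma$ so that $\kappa=2\tau e/\mu_2$. For a scalar $\omega\in[-\Omega,\Omega]$, let $T$ be given by (2) with $\omega_j=\omega e_j$, enlarging $R$ as needed. Put $\mu=\tau b^2$. For small $b_0$, using (3) for the last inequality, we have
$$
\|S\|\le2b,\qquad\pi_b\le2K,\qquad\|E_bS-\mu e\|\le b^2. \tag{12}
$$

*Step 3: the intercept of the regression.* Let $J(\rho,\omega)=b^{-4}\{Q(0)-m(0)\}$. Expand $m\circ\sigma$ to degree four in (8). The terms of degree at most two are reproduced by $\Pi_b$. The cubic term is odd, so its image under $\Pi_0$ vanishes at the origin. Neither this term nor the derivative of $\pi_b$ at $b=0$ depends on $\omega$. The quartic term depends on $\omega$ only through $\omega\sum_je_j\beta_jt_j^4$.

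The functional $\varphi\mapsto(\Pi_0\varphi)(0)$ is invariant under rotations. Its value at $v_j^4$ is therefore a positive multiple, independent of $j$, of its value at $\|v\|^4$. If $Y$ is the squared norm of a vector with density $K$, the latter value is the intercept of the regression of $Y^2$ on $Y$, namely
$$
\frac{(EY^2)^2-EY\,EY^3}{\mathrm{Var}\,Y}.
$$
This is negative by the Cauchy–Schwarz inequality. Hence, for a constant $c_K>0$,
$$
J=-c_K\,\omega\,e\cdot\beta+O_\tau(1)+O_{\tau,\Omega}(b).
$$
By (11), we can choose $\Omega$ and then $b_0$ so that
$$
J(\rho,-\Omega)>0>J(\rho,\Omega)\qquad\text{for all }\rho\in\mathcal C . \tag{13}
$$

*Step 4: a normalized adjustment.* Least squares residuals have mean zero, so $E_bq=E_bm(S)-Q(0)$. By (12) and Step 3,
$$
|E_bq-\mu\,e\cdot\beta|\le Cb^2 .
$$
For large $\tau$, this gives $E_bq/\mu\in[\frac12,3]$. Define
$$
\tilde q=\frac{\mu}{E_bq}\,q,\qquad W=\tilde q/b .
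$$
The variable $W$ is a quadratic polynomial in $V$ without constant term. On the unit ball, its gradient is $(\mu/E_bq)\beta+O_{\tau,\Omega}(b)$. For small $b_0$, its derivative in the direction $e$ is thus at least $1/5$. Together with (12), this shows that $W$ and its density are bounded by $C$. Its mean is $\tau b$. Lemma 3 therefore applies with $b\varepsilon=\mu$ and with a constant independent of $\tau$ and $\Omega$.

*Step 5: the fixed point.* Put $Z(y)=\xi(y+\tilde q)-\xi(y)$, so that $E_bZ=\mathcal A\rho$, and define
$$
\eta(y)=\alpha(\xi(y))\cdot(E_bS-\mu e)-E_b\Lambda_2(\xi(y),Z(y),S).
$$
The derivatives of $\xi$ of orders $1,\dots,k+1$ are bounded. For $0\le j\le k$,
$$
|Z^{(j)}(y)|=\Big|\int_0^{\tilde q}\rho^{(j)}(y+v)\,dv\Big|\le Cb,
$$
and $|Z^{(k+1)}|\le1$. In particular $|Z|\le1$ for small $b_0$. Since $\Lambda_2$ is a quadratic form in $(Z,S)$, the chain rule and (12) give
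$$
\|\eta\|_{(k)}\le Cb^2,\qquad\|\eta\|_{(k+1)}\le Cb .
$$
By Lemma 3, the solution of $\mathcal A\zeta=\eta$ satisfies $\|\zeta\|_{(k)}\le C/\tau$, which is at most $1/2$ for large $\tau$. Consequently
$$
(\rho,\omega)\longmapsto\big(1+\zeta,\ \max\{-\Omega,\min(\Omega,\omega+J)\}\big)
$$
maps $\mathcal C\times[-\Omega,\Omega]$ into itself.

This map is continuous. By dominated convergence, $\pi_b$, the coefficients of $Q$, the number $J$ and each value $\eta(y)$ depend continuously on $(\rho,\omega)$. Along a convergent sequence of pairs, every limit point of the corresponding functions $\zeta$ therefore solves the limiting equation $\mathcal A\zeta=\eta$. Compactness and the uniqueness in Lemma 3 give convergence.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Let $(\rho,\omega)$ be such a point. By (13), $|\omega|<\Omega$, and so $J=0$.

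*Step 6: exactness.* Since $\mathcal A1=\mu$ and $e\cdot\alpha=1$, equation (9) turns $\mathcal A(\rho-1)=\eta$ into $E_b\Lambda(\xi(y),Z(y),S)=0$. Equivalently,
$$
E_bF\big(U(y+\tilde q)\,\big|\,S\big)=U(y)\qquad\text{for all }y .
$$
Thus $\phi(\theta)-\tilde q$ has distribution function $U$ under $E_b$. Taking means gives $E_bm(S)-\mu=m(0)$. Because $J=0$, we obtain
$$
E_bq=E_bm(S)-Q(0)=E_bm(S)-m(0)=\mu .
$$
Hence $\tilde q=q$ is the least squares adjustment itself, and $G_b=G_0$. This proves (i).

*Step 7: a scale independent of the tolerance.* Let $\rho_b$ be a fixed point at tolerance $b$. By Lemma 2, the corresponding function $\mathcal E$ is $O(b^2)$ uniformly in $y$. Along a sequence $b\to0$, the functions $\rho_b$ converge in $\mathcal C$. For each $y$, the value $\mathcal E(y)$ is continuous in $\rho$ and depends on $T$ only through $\gamma$. The limiting scale thus has $\mathcal E\equiv0$, and Lemmas 1 and 2 give (ii). ∎

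## APPENDIX C. Proof of Theorem 2

If (A3) holds, use the scale of Theorem 1(ii). The first factor in (10) is the same throughout $\mathcal M$, and $\frac12\le\rho\le\frac32$. This gives a common $R$.

Conversely, suppose that such an $R$ exists. Let $z_N(u)=u(1-u)\sin(Nu)$, and consider
$$
F_N(u|s)=u-a(u)\cdot s+\tfrac12s_1^2N^2z_N(u).
$$
For $s$ in a small ball depending on $N$, the functions $F_N(G_0(\cdot)|s)$ are the posterior distribution functions of a model in $\mathcal M$. By Lemma 1, there are $w_N,\beta_N,c_N,\kappa_N$ with
$$
\tfrac12\|\beta_N\|^2(w_N^2)'-2(\beta_N\cdot a')w_N+c_Nw_N-\kappa_N\cdot a+N^2z_N=0. \tag{14}
$$
The ratios $w_N(u)/\{u(1-u)\}$ lie in a fixed compact subinterval of $(0,\infty)$, so $\beta_N=\int a/w_N$ is bounded. Against a $C^1$ test function $\varphi$, the first two terms of (14) contribute $O(\|\varphi\|_{C^1})$, by integration by parts.

Put $D_N=|c_N|+\|\kappa_N\cdot a\|_\infty$. Taking $\varphi=z_N$ gives $N^2\le C(N+D_N)$, so $N^2/D_N$ is bounded for large $N$. Pass to a subsequence along which $c_N/D_N\to c_*$, $w_N\to w_*$ weakly in $L^2$, and $\kappa_N\cdot a/D_N\to e_*\cdot a$ in the finite-dimensional span of $a_1,\dots,a_d$. Since $z_N\to0$ weakly, dividing (14) by $D_N$ gives
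$$
c_*w_*=e_*\cdot a,\qquad|c_*|+\|e_*\cdot a\|_\infty=1 .
$$
Hence $c_*\ne0$. The function $(e_*/c_*)\cdot a=w_*$ is bounded below by a positive multiple of $u(1-u)$, which is (A3). ∎

## APPENDIX D. Proof of Theorem 3

Put $\delta_n=(nb^d)^{-1/2}=b^k$. Suprema below are over $\mathcal T_R\times\Phi_{k,R}$, and probabilities are outer probabilities where needed. We first show that
$$
\sup\|\hat G_b-G_b\|_\infty=O_P(\delta_n). \tag{15}
$$

For small $b$, only the simulations with $\|s_i\|\le2b$ can receive weight. Their number $N$ is of exact order $nb^d$ in probability, and given $N$ they are independent and identically distributed. Under their law, the mean weight and the smallest eigenvalue of the weighted Gram matrix in $V$ are bounded away from zero, uniformly in $T$. The conditional density of $z=\mathrm{logit}\,\theta$ given $s$ is at most $Ce^{-|z|}$.

Consider the functions
$$
P_1(V)\,1\{\|V\|\le t\}\,1\{\pm(z-P_2(V))\le0\},
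$$
where $t\le1$, $P_1$ is a monomial of degree at most $4$, and $P_2$ is a polynomial of degree at most $2k$. By (2), their subgraphs as functions of $(z,s)$ form a semialgebraic family. Such a family has finite Vapnik–Chervonenkis dimension (van den Dries 1998, Chapter 5). Treating $b$ as one of its parameters shows that the dimension is bounded independently of $n$.

Over any subclass with envelope $\mathsf F$, the expected largest deviation of an empirical mean from its expectation is therefore at most $C\|\mathsf F\|_2N^{-1/2}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). By (A1), $K$ is a mixture of indicators of balls. The same bound thus holds with $K(V)$ in place of $1\{\|V\|\le t\}$.

This controls the empirical Gram matrix. For the other side of the normal equations, write
$$
\phi(\theta)=\int_0^\infty\psi'(x)1\{z\ge x\}\,dx-\int_{-\infty}^0\psi'(x)1\{z\le x\}\,dx .
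$$
Here $|\psi'|\le R$, and the envelope at level $x$ has norm at most $Ce^{-|x|/2}$. Integrating over $x$ gives an error $O_P(\delta_n)$, uniformly in $\phi$. The empirical adjustment $\hat q$ therefore differs from $q$ by $O_P(\delta_n)$, uniformly over the window and the transformations.

An adjusted value is at most $\theta_0$ exactly when $z\le\psi^{-1}(\phi(\theta_0)+\hat q)$. Since $q=O(b)$, Taylor's formula places this threshold within $C(|\hat q-q|+b^k)$ of a polynomial in $V$ of degree at most $2k$. The event is thus enclosed between two events of the class above, whose thresholds differ by $O_P(\delta_n)$. The bounded density of $z$ now gives (15). The same argument applies at the tolerances $2b,\dots,lb$.

By Lemma 2, $G_{jb}-G_0$ is a polynomial in $(jb)^2$ of degree less than $l$ without constant term, up to a uniform error $O(b^k)$. The weights $c_j$ annihilate this polynomial. Hence
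$$
\Delta_n:=\sup\Big\|\sum_jc_j\hat G_{jb}-G_0\Big\|_\infty=O_P(\delta_n).
$$
For every pair of transformations, $\mathrm{Stab}$ differs from $\|\hat G_b-G_0\|_\infty$ by at most $\Delta_n$. The error of the selected pair therefore exceeds that of the pair in Theorem 1(i) by at most $2\Delta_n+1/n$. The latter pair has $G_b=G_0$, so its error is $O_P(\delta_n)$ by (15). ∎

## References

Barber, S., Voss, J., and Webster, M. (2015), "The Rate of Convergence for Approximate Bayesian Computation," *Electronic Journal of Statistics*, 9, 80–105.

Beaumont, M. A., Zhang, W., and Balding, D. J. (2002), "Approximate Bayesian Computation in Population Genetics," *Genetics*, 162, 2025–2035.

Blum, M. G. B. (2010), "Approximate Bayesian Computation: A Nonparametric Perspective," *Journal of the American Statistical Association*, 105, 1178–1187. arXiv:0904.0635.

Blum, M. G. B. (2018), "Regression Approaches for Approximate Bayesian Computation," in *Handbook of Approximate Bayesian Computation*, Chapman & Hall/CRC. arXiv:1707.01254.

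Blum, M. G. B., and François, O. (2010), "Non-linear Regression Models for Approximate Bayesian Computation," *Statistics and Computing*, 20, 63–73.

Box, G. E. P., and Cox, D. R. (1964), "An Analysis of Transformations," *Journal of the Royal Statistical Society B*, 26, 211–252.

Canosa, J. (1973), "On a Nonlinear Diffusion Equation Describing Population Growth," *IBM Journal of Research and Development*, 17, 307–313.

Gilding, B. H., and Kersner, R. (2004), *Travelling Waves in Nonlinear Diffusion-Convection Reaction*, Birkhäuser.

Hansen, B. E. (2004), "Nonparametric Conditional Density Estimation," working paper, University of Wisconsin.

Hössjer, O., and Ruppert, D. (1995), "Asymptotics for the Transformation Kernel Density Estimator," *Annals of Statistics*, 23, 1198–1222.

Hyndman, R. J., Bashtannyk, D. M., and Grunwald, G. K. (1996), "Estimating and Visualizing Conditional Densities," *Journal of Computational and Graphical Statistics*, 5, 315–336.

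Li, W., and Fearnhead, P. (2018), "Convergence of Regression-Adjusted Approximate Bayesian Computation," *Biometrika*, 105, 301–318.

Rodrigues, G. S., Prangle, D., and Sisson, S. A. (2018), "Recalibration: A Post-processing Method for Approximate Bayesian Computation," *Computational Statistics and Data Analysis*, 126, 53–66.

Ruppert, D., and Cline, D. B. H. (1994), "Bias Reduction in Kernel Density Estimation by Smoothed Empirical Transformations," *Annals of Statistics*, 22, 185–210.

Stone, C. J. (1980), "Optimal Rates of Convergence for Nonparametric Estimators," *Annals of Statistics*, 8, 1348–1360.

van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Weinberger, H. F. (1982), "Long-Time Behavior of a Class of Biological Models," *SIAM Journal on Mathematical Analysis*, 13, 353–396.
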